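# A Variance Argument for the Random Walk on $2\times n$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Consider the nonnegative integer arrays with two rows, $n$ columns, and prescribed margins, and let $R$ be the smaller row sum. Hernek proved that the $\pm1$ random walk on these arrays mixes in $O(n^2R^2)$ steps. We give a short, self-contained proof of this theorem, including its explicit constant. The proof sums the one-step variances of a bounded function along the walk and never estimates a coupling time. One further observation lowers the bound to $O(nR^2)$.

## 1. INTRODUCTION

Fix vectors $r=(r_1,r_2)$ and $c=(c_1,\dots,c_n)$ of positive integers with the same total, where $n\ge2$. A contingency table with these margins is a $2\times n$ array of nonnegative integers having row sums $r$ and column sums $c$. We write $\Sigma_{rc}$ for the set of such tables and put $R=\min\{r_1,r_2\}$. Uniform samples from $\Sigma_{rc}$ are used to calibrate the $\chi^2$ statistic of an observed table [5].

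A standard way to obtain them is the walk described by Diaconis and Gangolli [6]. It repeatedly tries to shift one unit between two entries of the first row, compensating in the second. Hernek [8] showed that $O(n^2R^2)$ steps bring this walk close to uniform. That proof designs a coupling in four cases and computes the drift and second moment of the distance between the two copies. It then bounds their meeting time by optional stopping and converts the result into a mixing bound by a theorem of Aldous.

The proof given here needs none of these steps. Two adjacent tables that receive the same proposals remain adjacent or equal. Consequently, if the probability of an event at time $t$ differs by $\delta$ between two adjacent starting tables, then every step contributes at least $\delta^2/(4n^2)$ to the variance of an indicator. Such a variance is at most $1/4$, so $\delta\le n/\sqrt t$, and the theorem follows from the triangle inequality.

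The closest later work is that of Bordewich and Dyer [2], Münch [12], and Münch and Salez [13] on chains admitting a coupling under which the expected distance does not grow. Combined with Lemma 1 below, [13, Corollary 1] gives Hernek's order of magnitude with a larger constant. Its proof modifies an optimal coupling and then establishes a hitting-time estimate for supermartingales. Our Lemma 2 is a version of [13, Theorem 4] for the present chain, obtained without either step.

The ingredients we use have their own history. Comparing only adjacent states is the idea behind path coupling [3]. Sharing proposals is the basic coupling of interacting particle systems [11], and the property in Lemma 1 is known as nonnegative sectional curvature (see [4]). The telescoping sum in Lemma 2 is a discrete form of the Bakry–Ledoux proof of the reverse Poincaré inequality; see [1, Section 4.7] and, for graphs, [9]. Münch [12] remarks that this method seems to fail when distance is controlled only in expectation. Our observation is that it applies directly to tables, because their distance is controlled for every proposal.

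Other samplers are also known. Dyer and Greenhill [7] analyze a different two-row chain whose mixing time is logarithmic in the table total, and a recent preprint [14] announces an exact polynomial-time sampler for arbitrary margins. Our subject is the $\pm1$ walk itself.

## 2. THE MARKOV CHAIN

A table is determined by its first row, so we identify $\Sigma_{rc}$ with

$$\Omega=\Big\{x\in\mathbb Z^n:\ 0\le x_i\le c_i \text{ for all } i,\ \ \sum_i x_i=r_1\Big\}.$$

A *move* is one of the $n(n-1)$ vectors $\mathbf e_i-\mathbf e_j$ with $i\ne j$, where $\mathbf e_i$ is the $i$th unit vector. A step from $x$ has two stages.

1. Draw a *proposal* $a$. It is $0$ with probability $\frac12$, and it is any given move with probability
$$p=\frac1{2n(n-1)}.$$
2. If $x+a\in\Omega$, accept the proposal and go to $F_a(x)=x+a$. Otherwise reject it and stay at $F_a(x)=x$.

This is the transition rule of [8, Section 2], with the plus and minus moves written in one notation. States $x,y$ are *adjacent*, written $x\sim y$, if $y-x$ is a move. The transition matrix $P$ has $P(x,x)\ge\frac12$ and $P(x,y)=p$ for $x\sim y$, and its other entries vanish. Since $P$ is symmetric, the uniform distribution $\pi$ is stationary.

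Put $\Phi(x,y)=\sum_i|x_i-y_i|$ and $D=\frac12\max_{x,y}\Phi(x,y)$. If $x\neq y$, choose $i,j$ with $x_i<y_i$ and $x_j>y_j$. Replacing $x$ by $x+\mathbf e_i-\mathbf e_j\in\Omega$ lowers $\Phi$ by two. Hence any two states are joined by a path of at most $D$ moves. Also $D\le R$, because $\Phi$ can be computed from either row and is at most twice the sum of that row.

## 3. BOUNDING THE MIXING TIME

For $0<\epsilon<1$, the mixing time $\tau(\epsilon)$ is the least $t$ such that $|P^t(x,A)-\pi(A)|\le\epsilon$ for all $x\in\Omega$ and $A\subseteq\Omega$. The bound in [8, Theorem 2] is $2e(1+\ln\epsilon^{-1})\Phi(0)(2B-\Phi(0))/V$, where $B=2R$ and $V=4/[n(n-1)]$. Here $\Phi(0)$ is the initial value of $\Phi$ for the worst starting pair, which is $2D$. The statement to be proved is therefore

$$\tau(\epsilon)\le 2e(1+\ln\epsilon^{-1})\,n(n-1)\,D(2R-D).\tag{1}$$

For a function $f$ on $\Omega$, we write $Pf(x)=\sum_yP(x,y)f(y)$. Thus $P^tf(x)$ is the mean of $f$ after $t$ steps from $x$.

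### 3.1. The Shared Proposal

**Lemma 1.** *If $x$ and $y$ are equal or adjacent, then so are $F_a(x)$ and $F_a(y)$, for every proposal $a$.*

*Proof.* If both states accept $a$, or both reject it, their difference is unchanged. Otherwise we may assume that $x$ accepts $a=\mathbf e_i-\mathbf e_j$ and $y$ rejects it. Then $y_i=c_i>x_i$ or $y_j=0<x_j$, so $y-x$ is $\mathbf e_i-\mathbf e_k$ or $\mathbf e_k-\mathbf e_j$ for some $k$. The new difference $y-x-a$ is $\mathbf e_j-\mathbf e_k$ or $\mathbf e_k-\mathbf e_i$, which is zero or a move. ∎

### 3.2. The Variance

**Lemma 2.** *If $f:\Omega\to[0,1]$, $x\sim y$, and $t\ge0$, then*

$$|P^tf(x)-P^tf(y)|\le\sqrt{\frac{n(n-1)}{t+1}}.$$

*Proof.* Run walks $X_s$ from $x$ and $Y_s$ from $y$ with the same proposals. Put $\delta=P^tf(x)-P^tf(y)$ and $g_s=P^{t-s}f$ for $s\le t$. Then $\mathrm E[g_s(X_s)-g_s(Y_s)]=\delta$ for $0\le s\le t$.

Let $v_s(u)=P(g_s^2)(u)-(Pg_s(u))^2$ be the variance of $g_s$ after one step from $u$. Write this variance as a sum over unordered pairs of outcomes, and keep only the pairs containing $u$:

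$$v_s(u)=\sum_{\{w,w'\}}P(u,w)P(u,w')\big(g_s(w)-g_s(w')\big)^2\ \ge\ \frac p2\sum_{w\sim u}\big(g_s(u)-g_s(w)\big)^2.\tag{2}$$

By Lemma 1, $Y_s$ is equal or adjacent to $X_s$. Hence

$$\mathrm E[v_s(X_s)]\ \ge\ \frac p2\,\mathrm E\big[(g_s(X_s)-g_s(Y_s))^2\big]\ \ge\ \frac p2\,\delta^2 .$$

On the other hand, $Pg_s=g_{s-1}$, so these expectations telescope:

$$\sum_{s=0}^t\mathrm E[v_s(X_s)]=\sum_{s=0}^t\Big(\mathrm E[g_s(X_{s+1})^2]-\mathrm E[g_{s-1}(X_s)^2]\Big)=\operatorname{Var}f(X_{t+1})\le\frac14.\tag{3}$$

Thus $(t+1)\delta^2\le1/(2p)=n(n-1)$. ∎

**Theorem 1.** *For all margins and all $0<\epsilon<1$,*

$$\tau(\epsilon)\le e\,n(n-1)D^2\,\lceil2\ln\epsilon^{-1}\rceil .$$

*In particular, (1) holds.*

*Proof.* Write $\operatorname{osc}f=\max f-\min f$, and take $t=\lfloor e\,n(n-1)D^2\rfloor$. Rescale an arbitrary $f$ to take values in $[0,1]$ and apply Lemma 2 along paths of at most $D$ moves. This gives

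$$\operatorname{osc}P^tf\le D\sqrt{\frac{n(n-1)}{t+1}}\,\operatorname{osc}f\le e^{-1/2}\operatorname{osc}f .$$

Iterate $k=\lceil2\ln\epsilon^{-1}\rceil$ times, starting from the indicator of a set $A$. The numbers $P^{kt}(x,A)$, $x\in\Omega$, then lie in an interval of length $\epsilon$. So does their $\pi$-average, which is $\pi(A)$. Hence $\tau(\epsilon)\le kt$. Finally, (1) follows because $k\le2(1+\ln\epsilon^{-1})$ and $D\le2R-D$. ∎

## 4. CONCLUDING REMARKS

The proof of Hernek's theorem is now complete. It used only one term on the right of (2), and keeping more terms replaces a factor $n$ by $4$.

**Theorem 2.** *For all margins and all $0<\epsilon<1$,*

$$\tau(\epsilon)\le4e(n-1)D^2\,\lceil2\ln\epsilon^{-1}\rceil .$$

*Proof.* Adjacent states $u$ and $u'=u+\mathbf e_i-\mathbf e_j$ have a distinct common neighbor $w$ for each $k\notin\{i,j\}$. Take $w=u+\mathbf e_k-\mathbf e_j$ if $u_k<c_k$, and $w=u+\mathbf e_i-\mathbf e_k$ if $u_k=c_k\ge1$.

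In the notation of Lemma 2, put $\Delta=g_s(u)-g_s(u')$ and add the inequalities (2) for $u$ and $u'$. The pair $u,u'$ contributes $\Delta^2$ to each of the two sums on the right. Each common neighbor contributes at least $\Delta^2/2$ to their total. Therefore

$$v_s(u)+v_s(u')\ge\frac p2\Big(2+\frac{n-2}2\Big)\Delta^2\ge\frac{pn}4\Delta^2 ,$$

which also holds when $u=u'$. Substitute $(X_s,Y_s)$ for $(u,u')$, take expectations, and apply (3) to both walks. We obtain $(t+1)pn\delta^2/4\le\frac12$, that is, $(t+1)\delta^2\le4(n-1)$. The proof of Theorem 1 now applies with $4(n-1)$ in place of $n(n-1)$. ∎

The order $nR^2$ cannot be improved when $R\ge2n$. Take $r=(R,R+n-2)$ and $c=(R,R,1,\dots,1)$. Under $\pi$, given $x_3,\dots,x_n$ with sum $S\le R/2$, the entry $x_1$ is uniform on $\{0,\dots,R-S\}$. Hence $\operatorname{Var}_\pi x_1\ge R^2/48$. A step changes $x_1$ with probability at most $2(n-1)p=1/n$, and then by one, so the Dirichlet form of $x_1$ is at most $1/(2n)$. The spectral gap $\gamma$ is therefore at most $24/(nR^2)$. The standard inequality $\tau(\epsilon)\ge(\gamma^{-1}-1)\ln(1/(2\epsilon))$ for lazy irreducible reversible chains [10, Chapter 12] gives $\tau(1/4)\ge(nR^2/24-1)\ln2$.
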